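# Sequential-proposal Markov chain Monte Carlo algorithms as return chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the validity of the sequential-proposal Markov chain Monte Carlo (MCMC) algorithms of Park and Atchadé (2019). Each proposal is given a height, which is rescaled at every step by the ratio of proposal densities or by the Jacobian. One substitution shows that the proposals and their heights form a reversible chain, up to velocity reflection in the deterministic case. The algorithm runs this chain until it has returned a prescribed number of times to the region under the target density, and this rule reads the same in both directions of time. The proof allows asymmetric proposals, vanishing densities, any number of acceptable proposals, and maps that do not preserve volume. It also covers both sequential-proposal No-U-Turn samplers.

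## 1 Introduction

An MCMC method is usually justified by showing that its transitions are reversible with respect to the target distribution. We consider a target with density $\pi$ with respect to a $\sigma$-finite measure $dx$ on a measurable space $\mathbb X$. The algorithms below use only ratios of $\pi$, so we assume $\int\pi(x)\,dx=1$.

The Metropolis–Hastings algorithm tests one proposal against a uniform random number $\Lambda$. Park and Atchadé (2019), cited below as PA, test a sequence of proposals against the same $\Lambda$ and move to the $L$-th one that passes. Their main result is that this scheme is valid, both for random proposals (their Propositions 1 and 5) and for deterministic ones (their Proposition 2).

PA prove this by integrating out $\Lambda$. The probability of selecting the $n$-th proposal becomes a difference of minima involving order statistics of path weights, and the weights are then followed through a reversal of the path. A calculation of this kind is repeated for each algorithm. Campos and Sanz-Serna (2015) had treated volume-preserving maps with $L=1$, a method equivalent to that of Sohl-Dickstein et al. (2014), by checking a similar identity in six cases. Andrieu et al. (2020, Section 7) obtain schemes of this type by adding a slice variable to delayed rejection, within their general theory of Metropolis–Hastings kernels built from involutions. These are the closest earlier treatments that we know.

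In this paper, we identify the algorithm with the return of a reversible chain to a fixed set. No acceptance probability has to be computed, and the only property to verify concerns a single proposal step.

The ingredients are not new. The region under the density is that of slice sampling (Neal, 2003), which Hoffman and Gelman (2014) also use. Return maps go back to Kakutani (1943), and it is classical that a reversible chain watched on a subset is reversible (see Landim, 2018, Section 2.2). Moriarty et al. (2019) reverse excursions in the same way to justify their skipping sampler. Dividing an extra coordinate by a Jacobian is the construction of Maharam (1964). Neal (2020) and Xu and Campbell (2025) rescale the uniform variable after an accepted move; see also Neal (2012). What we add is the observation that rescaling the height at *every* proposal, acceptable or not, reduces PA's general result to the classical fact about returns.

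Sections 2 and 3 prove the main result for random and deterministic proposals. Section 4 turns to the No-U-Turn samplers, and Section 5 concludes. Appendices A–C contain the proofs for path-dependent proposals, delayed rejection and the No-U-Turn samplers. All seven propositions of PA are thereby proved, and none of their results is used.

## 2 Sequential proposals drawn from a density

### 2.1 The algorithm

We write $y_{a:b}$ for the sequence $(y_a,\dots,y_b)$, which runs backwards if $a>b$. Let $q(y\mid x)$ be a proposal density.

**Algorithm 1** (PA, Algorithm 2). Set $Y_0=X^{(i)}$. Independently draw $\Lambda\sim\mathrm{unif}(0,1)$ and a pair of positive integers $(N,L)$ from a fixed law. For $n=1,\dots,N$, draw $Y_n\sim q(\cdot\mid Y_{n-1})$ and call it *acceptable* if

$$
\Lambda<\frac{\pi(Y_n)}{\pi(Y_0)}\prod_{j=1}^n\frac{q(Y_{j-1}\mid Y_j)}{q(Y_j\mid Y_{j-1})}. \tag{1}
$$

Let $X^{(i+1)}$ be the $L$-th acceptable proposal, or $Y_0$ if there are fewer than $L$.

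**Proposition 1.** *The chain produced by Algorithm 1 is reversible with respect to $\pi$.*

The idea is easiest to see when $q$ is symmetric. With $U=\Lambda\pi(Y_0)$, the point $(Y_0,U)$ is uniform under the graph of $\pi$, and (1) says that $(Y_n,U)$ lies under the graph. The algorithm therefore waits for the $L$-th return of a symmetric walk to a set. For general $q$ we will only have to let $U$ move.

### 2.2 Returns of a reversible chain

Let $(\mathbb E,m)$ be a $\sigma$-finite measure space with an $m$-preserving involution $\xi\mapsto\bar\xi$, called the *flip*. The flip is the identity for Proposition 1, and will reflect the velocity in Section 3. The *reversal* of a path $(\xi_0,\dots,\xi_n)$ is $(\bar\xi_n,\dots,\bar\xi_0)$.

Transition kernels may have mass less than one, the missing mass being the probability that the chain is killed. We call a kernel $K$ *balanced* if the measure $m(d\xi_0)K(\xi_0,d\xi_1)$ is invariant under reversal. When the flip is the identity, this is detailed balance. Mixtures of balanced kernels are balanced.

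**Lemma 1.**

(a) *If $K_1,\dots,K_n$ are balanced and $K_j=K_{n+1-j}$ for all $j$, then the path measure $m(d\xi_0)\prod_{j=1}^nK_j(\xi_{j-1},d\xi_j)$ is invariant under reversal.*

(b) *Let $K$ be balanced, and let $G$ be a flip-invariant set with $m(G)=1$. Run $K$ from $\xi_0\sim m|_G$. Let $\xi'$ be the state at the $L$-th return to $G$ if this occurs within $N$ steps, and let $\xi'=\bar\xi_0$ otherwise. Then the law of $(\xi_0,\xi')$ is invariant under reversal.*

*Proof.* (a) For nonnegative functions put $\bar f(\xi)=f(\bar\xi)$ and $\langle f,g\rangle=\int\bar fg\,dm$. This form is symmetric and satisfies $\langle f,hg\rangle=\langle\bar hf,g\rangle$. Balance gives $\langle f,K_jg\rangle=\langle K_jf,g\rangle$. Moving the factors across one at a time, we get

$$
\langle1,\,f_0K_1f_1\cdots K_nf_n\rangle=\langle1,\,\bar f_nK_n\bar f_{n-1}\cdots K_1\bar f_0\rangle,
$$

where each kernel acts on everything to its right. Thus the path measure and its reversal agree on rectangles, and by $\sigma$-finiteness they are equal.

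(b) A path $\xi_{0:n}$ starts in $G$ and makes its $L$-th return at time $n$ if and only if

> both of its endpoints, and exactly $L-1$ of its interior points, lie in $G$.

Reversal preserves this condition. By (a), the path measure restricted to such paths is invariant under reversal, and so is its marginal on the endpoints. Sum over $n\le N$. The rest of the law of $(\xi_0,\xi')$ is carried by pairs $(\xi,\bar\xi)$, each of which is its own reversal. ∎

### 2.3 Proof of Proposition 1

We may condition on $(N,L)$. Take $\mathbb E=\mathbb X\times(0,\infty)$, $m=dx\,du$ and $G=\{(x,u):u<\pi(x)\}$. Give the proposals the heights

$$
U_0=\Lambda\pi(Y_0),\qquad U_n=U_{n-1}\,\frac{q(Y_n\mid Y_{n-1})}{q(Y_{n-1}\mid Y_n)}.
$$

If a denominator vanishes, kill the chain; in that case (1) fails from that step on. Then $(Y_0,U_0)\sim m|_G$, and (1) says exactly that $(Y_n,U_n)\in G$.

Let $K$ be the kernel of the chain $(Y_n,U_n)$. For $f\ge0$, the substitution $t=u\,q(y\mid x)$ gives

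$$
\int f(\xi,\eta)\,m(d\xi)K(\xi,d\eta)
=\int f\left(\Big(x,\frac{t}{q(y\mid x)}\Big),\Big(y,\frac{t}{q(x\mid y)}\Big)\right)dt\,dx\,dy,
$$

where the integral is over $t>0$ and $q(y\mid x)\,q(x\mid y)>0$. Exchanging $x$ and $y$ exchanges the two arguments of $f$, so $K$ is balanced. Apply Lemma 1(b) and discard the heights: if $X^{(i)}\sim\pi$, then $(X^{(i)},X^{(i+1)})$ and $(X^{(i+1)},X^{(i)})$ have the same law. ∎

The kernel $K$ does not involve $\pi$, so proposals that cross regions of zero target density need no separate treatment.

## 3 Sequential proposals given by deterministic maps

The state is now a pair $z=(x,v)$ of position and velocity, with target density $\Pi(z)=\pi(x)\psi(v;x)$ with respect to $dz=dx\,dv$. We are given proposal maps $S_\tau$ and a velocity reflection $T(x,v)=(x,R_xv)$. Write $J_F$ for the absolute Jacobian determinant of a map $F$, so that $J_T=|\partial R_xv/\partial v|$. As in PA, Jacobians are understood to be positive and to obey the chain rule and the change of variables formula. PA assume the following.

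**Reversibility condition.** *The maps $T$ and $T\circ S_\tau$ are involutions, and $\psi(R_xv;x)J_T(x,v)=\psi(v;x)$ almost everywhere.*

In particular, $S_\tau$ is a bijection, $R_x$ preserves the law $\psi(\cdot\,;x)$ for almost every $x$, and $T$ preserves $\Pi$.

**Algorithm 2** (PA, Algorithm 3). Set $Z_0=(X^{(i)},V^{(i)})$. Independently draw $\Lambda\sim\mathrm{unif}(0,1)$, $(N,L)$ and $\tau$. For $n=1,\dots,N$, call $Z_n=S_\tau Z_{n-1}$ acceptable if

$$
\Lambda<\frac{\Pi(Z_n)}{\Pi(Z_0)}\prod_{j=0}^{n-1}J_{S_\tau}(Z_j). \tag{2}
$$

Let $Z'$ be the $L$-th acceptable proposal, or $TZ_0$ if there are fewer than $L$. With a probability depending only on the position $x$ of $Z'$, redraw its velocity from $\psi(\cdot\,;x)$. The result is $(X^{(i+1)},V^{(i+1)})$.

PA obtain their versions of Hamiltonian Monte Carlo and of the bouncy particle sampler from this algorithm.

**Proposition 2.** *The density $\Pi$ is stationary for Algorithm 2. In stationarity, $(X^{(0)},\dots,X^{(M)})$ and $(X^{(M)},\dots,X^{(0)})$ have the same law for every $M$.*

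The positions alone need not form a Markov chain, so we state reversibility for whole paths. PA verify the case $M=1$.

*Proof.* Condition on $(N,L,\tau)$ and write $S=S_\tau$. Add a height $u>0$, take $m=dz\,du$, and lift each of $F=S,T$ to

$$
\hat F(z,u)=\big(Fz,\;u/J_F(z)\big).
$$

By change of variables, first in $u$ and then in $z$, the lifts preserve $m$. By the chain rule, $\hat T$ and $\hat T\hat S$ are involutions. Take $\hat T$ as the flip. The $m$-preserving substitution $\xi=\hat T\hat S\eta$ turns the pair $(\xi,\hat S\xi)$ into $(\hat T\hat S\eta,\hat T\eta)$, which is the reversal of $(\eta,\hat S\eta)$. Hence the deterministic kernel $\hat S$ is balanced.

The condition on $\psi$ says that $G=\{(z,u):u<\Pi(z)\}$ is flip-invariant after removal of a null set. The chain almost surely avoids that set, since $\hat S$ preserves $m$. The point $\xi_0=(Z_0,\Lambda\Pi(Z_0))$ has law $m|_G$, and (2) says that $\hat S^n\xi_0\in G$. Lemma 1(b) gives

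$$
(Z_0,Z')\overset{d}{=}(TZ',TZ_0), \tag{3}
$$

and this remains true after averaging over $(N,L,\tau)$. Thus $Z'$ has the law $\Pi$ of $TZ_0$. Refreshment also preserves $\Pi$, so $\Pi$ is stationary.

For the second claim we use a palindromic arrangement, as do Campos and Sanz-Serna (2015, Appendix B). With measure $\Pi$ and flip $T$, the kernel $P$ taking $Z_0$ to $Z'$ is balanced by (3). The refreshment kernel $\Gamma$ is also balanced: given $x$, the old and new velocities are either equal or independent, and their common law is preserved by $R_x$. Apply Lemma 1(a) to $P,\Gamma,P,\dots,\Gamma,P$, with $M$ copies of $P$. The claim follows because neither $T$ nor $\Gamma$ changes the position. ∎

PA also allow a new $\tau$ for each proposal. The same proof applies, with $\hat S$ replaced by the mixture of the balanced kernels $\hat S_\tau$.

## 4 Application to No-U-Turn samplers

Let $x,v\in\mathbb R^d$, let $\psi$ be the $\mathcal N(0,C)$ density, and let $T(x,v)=(x,-v)$. Norms and angles refer to the inner product $v^\top C^{-1}w$, and a cosine involving the zero vector is taken to be zero. Let $S$ consist of a fixed number of leapfrog steps. We use only the standard facts that $S$ preserves volume and that $T\circ S$ is an involution.

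Fix checkpoints $1\le b_1<\dots<b_{j_{\max}}$ and a threshold $c$. In a sequence $z_k=(x_k,v_k)$, call a pair of indices $i<k$ *straight* if the cosines of the angles that $x_k-x_i$ makes with $v_i$ and with $v_k$ both exceed $c$. A *run* along the sequence stops at the first $n=b_j$ for which $(0,n)$ is not straight or $j=j_{\max}$. It *succeeds* if $(n-b_{j'},n)$ is straight for every $j'<j$.

Both samplers draw $v_0\sim\psi$ and $\Lambda\sim\mathrm{unif}(0,1)$, and start from $z_0=(X^{(i)},v_0)$. A state $z$ is acceptable if $\Pi(z)>\Lambda\Pi(z_0)$. Each run uses an independent draw of $c$ from a fixed law.

**spNUTS1** (PA, Algorithm 6). Make a run along $z_0,Sz_0,S^2z_0,\dots$. If its endpoint $(x,v)$ is acceptable, move to $x$. Otherwise draw $W\sim\psi$ and start another run from $(x,W\|v\|/\|W\|)$. Stay at $X^{(i)}$ if $N$ runs give no acceptable endpoint. In PA's text, a failed run ends the iteration without a move. In their pseudocode, its starting point is used as its endpoint. We allow either convention.

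**spNUTS2** (PA, Algorithm 7). Make one run along the subsequence of acceptable states in $z_0,Sz_0,S^2z_0,\dots$, and move to the position of its endpoint. Stay at $X^{(i)}$ if the run fails, or if $N$ consecutive unacceptable states are met before it stops.

**Proposition 3.** *The chains produced by spNUTS1 and spNUTS2 are reversible with respect to $\pi$.*

The proof is in Appendix C. Stopping at a return to $G$ and stopping at the end of a successful run both preserve balance, and the two samplers apply these operations in opposite orders.

## 5 Conclusion

PA's main result follows from Lemma 1 and a one-step change of variables for each kind of proposal. The order statistics in the original proof come from integrating out $\Lambda$, and they do not arise when $\Lambda$ is kept as a height. The identities for reversed products of densities and Jacobians are replaced by the balance of a single step. No theory of delayed rejection is needed, and general $L$ requires no more work than $L=1$. For the No-U-Turn samplers, the same lemma also removes the $2d\times2d$ determinant and the sum over sets of acceptable indices in PA's Appendix E.

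## Appendix A: Proposal kernels that depend on earlier proposals

Suppose that $Y_j\sim q_j(\cdot\mid Y_{j-1:0})$. For a path $y_{0:n}$ and $0\le k\le n$, define, as PA do,

$$
p_k(y_{0:n})=\pi(y_k)\prod_{j=1}^kq_j(y_{k-j}\mid y_{k-j+1:k})\prod_{j=k+1}^nq_j(y_j\mid y_{j-1:0}). \tag{4}
$$

Put $t=\Lambda p_0(Y_{0:n})$. PA's Algorithm 8 calls $Y_k$ acceptable if $t<p_k(Y_{0:n})$, a condition that does not depend on $n\ge k$. It moves to $Y_n$, for $n\le N$, if $Y_n$ is the $L$-th acceptable proposal and exactly $L-1$ indices $0<k<n$ satisfy $t<p_k(Y_{n:0})$. If there is no such $n$, it stays at $Y_0$.

**Proposition 4.** *This algorithm is reversible with respect to $\pi$.*

*Proof.* The proposals are no longer Markov, so we make the substitution of Section 2.3 for the whole path. Fix $N$, $L$ and $n\le N$. When $Y_0\sim\pi$, the pair $(Y_{0:n},t)$ has law $dy_{0:n}\,dt$ restricted to $0<t<p_0(y_{0:n})$.

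Let $E$ be the set where $0<t<p_n(y_{0:n})$ and exactly $L-1$ indices $0<k<n$ satisfy $t<p_k(y_{0:n})$. Let $E'$ be its image under $(y_{0:n},t)\mapsto(y_{n:0},t)$. Since $p_n(y_{n:0})=p_0(y_{0:n})$, the law of $(Y_{0:n},t)$ restricted to the event that $Y_n$ is selected is $dy_{0:n}\,dt$ restricted to $E\cap E'$. This measure is unchanged when the path is reversed. Sum over $n$, and note that in all other cases the chain does not move. ∎

## Appendix B: Agreement with delayed rejection

Return to the kernel $q$ of Section 2, and write $p_k=p_k(y_{0:n})$ for the weights (4) with $q_j=q$. Delayed rejection (Mira, 2001) accepts $y_n$, once $y_1,\dots,y_{n-1}$ have been rejected, with probability

$$
\alpha_n(y_{0:n})=1\wedge\frac{p_n\,s(y_{n:1})}{p_0\,s(y_{0:n-1})},
\qquad\text{where}\quad s(y_{0:k})=\prod_{j=1}^k\{1-\alpha_j(y_{0:j})\}.
$$

When the denominator vanishes, any value in $[0,1]$ may be used.

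**Proposition 5.** *For $L=1$ and fixed $N$, Algorithm 1 has the same transition kernel as delayed rejection with at most $N$ proposals.*

*Proof.* We follow the induction of Campos and Sanz-Serna (2015, Appendix C) and PA, which is shorter with unnormalized weights. We claim that

$$
p_0\,s(y_{0:n})=\Big(p_0-\max_{1\le k\le n}p_k\Big)^+, \tag{5}
$$

where an empty maximum is zero. This holds for $n=0$.

For $n\ge1$, put $w=\max_{0<k<n}p_k$. The weights of $y_{0:n-1}$, multiplied by $q(y_n\mid y_{n-1})$, are $p_0,\dots,p_{n-1}$. The weights of $y_{n:1}$, multiplied by $q(y_0\mid y_1)$, are $p_n,\dots,p_1$. The definition of $\alpha_n$, followed by (5) for these two shorter paths, gives

$$
p_0\,s(y_{0:n})=\{p_0\,s(y_{0:n-1})-p_n\,s(y_{n:1})\}^+
=\{(p_0-w)^+-(p_n-w)^+\}^+
=\{p_0-\max(w,p_n)\}^+.
$$

This proves (5). Dividing by $p_0$ shows that $s(y_{0:n})$ is the probability that $\Lambda p_0\ge p_k$ for all $1\le k\le n$, which is the probability that Algorithm 1 rejects $y_1,\dots,y_n$. Given the proposals, the index of the accepted one therefore has the same law in both methods. ∎

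## Appendix C: Proof of Proposition 3

We use $m$, $G$, $\hat S$ and the flip $\hat T$ from Section 3. All Jacobians equal one, so the height is constant and the acceptable states are those in $G$.

Let $E$ be a measurable set of finite paths that is closed under reversal, with no member a proper initial segment of another. For a balanced kernel $K$, let $K_E$ run $K$ until the path belongs to $E$ and return the endpoint, killing the chain if this never happens. Then $K_E$ is balanced. Indeed, $m(d\xi)K_E(\xi,d\eta)$ is the sum over $n$ of the endpoint marginals of the $n$-step path measures restricted to $E$, and each term is invariant under reversal by Lemma 1(a).

We use two such sets.

- Let $A$ consist of the paths of $1$ to $N$ steps with both endpoints, and no interior point, in $G$.
- Let $B_c$ consist of the successful runs with threshold $c$. These are the paths of some length $n=b_j$ such that $(0,b_{j'})$ and $(n-b_{j'},n)$ are straight for all $j'<j$, and either $(0,n)$ is not straight or $j=j_{\max}$.

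Reversal negates both displacements and velocities. Hence $(i,k)$ is straight in the reversed path exactly when $(n-k,n-i)$ is straight in the original path, and $B_c$ is closed under reversal.

*spNUTS2.* The kernel $\hat S_A$ finds the next acceptable state. Given $c$, the sampler therefore makes one step of the balanced kernel $(\hat S_A)_{B_c}$, and stays put if killed. Apply Lemma 1(b) to this kernel with one step and one return, keep only the positions, and average over $c$.

*spNUTS1.* Let $K$ be the mixture over $c$ of the balanced kernels $\hat S_{B_c}$, and let $D$ be the kernel that redraws the direction of the velocity. In polar coordinates $v=r\omega$ with $r=\|v\|$, Lebesgue measure is a multiple of $r^{d-1}dr\,\sigma(d\omega)$, where $\sigma$ is the law of $W/\|W\|$. The kernel $D$ redraws $\omega$ from $\sigma$, and $\sigma$ is invariant under $\omega\mapsto-\omega$. Thus $D$ is balanced, and so is $DKD$ by Lemma 1(a).

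Now $DD=D$, and $D$ preserves the position, membership of $G$, and the initial law $m|_G$. Running $DKD$ until its first return to $G$, for at most $N$ steps, therefore gives the same joint law of initial and final positions as spNUTS1. Lemma 1(b) proves the claim when a failed run ends the iteration.

For the other convention, place the missing mass of $K(\xi,\cdot)$ at $\bar\xi$. The kernel remains balanced, because each pair $(\xi,\bar\xi)$ is its own reversal. The following application of $D$ erases the sign of the velocity, so this is equivalent to returning the starting point of the run, and the same argument applies. ∎
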